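# On Submodularity and the Global Convergence of Policy Gradient Methods with Expected Conditional Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural policy gradient (NPG) is known to converge globally for expected conditional risk measures (ECRMs) whose one-step measure mixes the mean with one Conditional Value-at-Risk (CVaR). The known method adds the CVaR threshold to the action. For other spectral measures, this device can require exponentially many added actions. We show that the threshold can be dropped if the actions are sorted by cost and sampled with one seed shared by all possible next states. We also determine exactly when a change of sampling rule can succeed. For a law-invariant coherent one-step measure, some model-free sampling rule removes all suboptimal traps in every Markov decision process if and only if the measure is spectral. Among all strictly risk-averse monetary measures, the dividing property is submodularity. For every submodular measure, a proximal NPG method finds an $\epsilon$-optimal policy in $O(\frac1{1-\gamma}\log\frac1{(1-\gamma)\epsilon})$ iterations. We also give dimension-free guarantees for a closed-form update and for a sample-based algorithm with function approximation.

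**Keywords:** Reinforcement Learning, Spectral Risk Measures, Submodularity, Natural Policy Gradient, Global Convergence

## 1 Introduction

In reinforcement learning (RL), a policy with small expected cost may still incur large losses, and risk measures are the usual way to penalize such policies. For the expected cost, policy gradient (PG) methods find a global optimum of a Markov decision process (MDP) despite nonconvexity (Agarwal et al., 2021; Cen et al., 2022). Much less is known under risk aversion. For nested coherent measures, stationary points need not be optimal (Huang et al., 2021). For static optimized certainty equivalents, global guarantees follow from state augmentation (Wang et al., 2025). For static spectral measures, the same approach leaves an infinite-dimensional outer problem (Bäuerle and Glauner, 2021), which Kim et al. (2024) treat with a multidimensional grid of thresholds.

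An ECRM (Homem-de-Mello and Pagnoncelli, 2016) adds up the expected conditional risks of the stage costs. Yu and Shen (2022) developed value-based RL for ECRMs, and Yu and Ying (2023) proved linear convergence of entropy-regularized NPG. Both papers treat mixtures of the mean with one CVaR, and both rely on the scalar threshold in the variational formula for CVaR. This leaves open which one-step measures allow global convergence. Yu and Ying also ask about log-linear and neural policies.

We obtain three results. First, we show that the answer depends on how actions are sampled. Ordinary stochastic policies have suboptimal traps for every law-invariant coherent measure except the mean. A suitable sampling rule removes the traps exactly when the measure is submodular, which for coherent measures means spectral (Theorem 3 and Corollary 1). Second, we prove dimension-free rates for NPG with submodular measures, with no thresholds and no discretization (Theorems 4 and 5). To our knowledge, these are the first polynomial guarantees for PG with general spectral ECRMs. Third, we analyze a sample-based algorithm for log-linear and other smooth policy classes (Theorem 6).

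Several tools are borrowed. The convex extension of a submodular function and its greedy subgradients are due to Lovász (1983) and Edmonds (1970), and we use the version for product measures in Bach (2019). Submodular risk measures were identified by Chateauneuf and Cornet (2018) and Wang and Yu (2026). Our rate proofs adapt arguments of Even-Dar et al. (2009), Agarwal et al. (2021), Lan (2023) and Zhan et al. (2023). DeWeese and Qu (2026) also use correlated actions to escape local optima, in a risk-neutral setting and with a distribution over all deterministic policies of a restricted class.

## 2 Preliminaries

The MDP has a finite state space $\mathcal S$, action sets $\mathcal A_s=\{1,\dots,m_s\}$, deterministic costs $C(s,a)\ge0$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. Let $m=\max_s m_s\ge2$. We call $(\mathcal S,(\mathcal A_s),C)$ the *cost table*, and we number the actions so that
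$$C(s,1)\le C(s,2)\le\dots\le C(s,m_s).$$
No relation between this order and the transitions is assumed.

**Notation.** A *context* $x$ is a state-action pair or the initial symbol $x_0$. The next state has law $p_x=P(\cdot|x)$, with $p_{x_0}=\mu$. Let $\mathcal Q=\prod_s\Delta(\mathcal A_s)$ be the set of randomized decision rules. It contains the deterministic rules $d\in\mathcal D=\prod_s\mathcal A_s$. For a function $f$ of $(s,a)$, put
$$\langle f,q\rangle_x=\sum_s p_x(s)\sum_a q(a|s)f(s,a).$$
We write $\operatorname{osc}f=\max f-\min f$ and $\mathrm{KL}_x(q\|q')=\sum_sp_x(s)\mathrm{KL}(q(\cdot|s)\|q'(\cdot|s))$.

### 2.1 One-Step Conditional Risk Measures

A *risk measure* $\varrho$ is a law-invariant, monotone functional on finitely valued random variables with $\varrho(0)=0$ and $\varrho(X+c)=\varrho(X)+c$. We assume that it is a Borel function of the probabilities. Such a functional is 1-Lipschitz in the supremum norm. It is *averse* if $\varrho(X)>\mathbb EX$ for every nonconstant $X$. It is *submodular* if
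$$\varrho(X\vee Y)+\varrho(X\wedge Y)\le\varrho(X)+\varrho(Y)\quad\text{for all }X,Y.$$
It is *$L$-Lipschitz* if $|\varrho(X)-\varrho(Y)|\le L\,\mathbb E|X-Y|$ for all $[0,1]$-valued $X,Y$.

A *spectral* measure is given on nonnegative variables by
$$\varrho_g(X)=\int_0^\infty g(\mathbb P(X>z))\,dz,\tag{1}$$
where $g$ is concave and nondecreasing with $g(0)=0$ and $g(1)=1$. A jump at $0$ is allowed. The choice $g(u)=\min\{u/\alpha,1\}$ gives $\mathrm{CVaR}_\alpha$. If $g$ is $L$-Lipschitz, so is $\varrho_g$.

We use two known facts about a law-invariant coherent measure on $L^\infty$ of an atomless probability space.

* **(F1)** It is submodular if and only if it is spectral (Chateauneuf and Cornet, 2018; Wang and Yu, 2026, Lemma 1 and Theorem 4).
* **(F2)** It is a supremum of spectral measures (Kusuoka, 2001; Jouini et al., 2006).

Optimized certainty equivalents, including the entropic measure, are also submodular. So are mixtures of submodular measures (Wang and Yu, 2026).

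### 2.2 Expected Conditional Risk Measures

As in Yu and Ying (2023), the first cost is not risk-adjusted. We therefore set $\varrho_{x_0}=\mathbb E$ and $\varrho_x=\varrho$ for $x\ne x_0$. The risk of a rule $q\in\mathcal Q$ in context $x$ is
$$r_x(q)=\varrho_x\big(C(s,a)\big),\qquad s\sim p_x,\quad a\sim q(\cdot|s).$$

Let $x_t=(s_t,a_t)$ for $t\ge1$. Let $\mathcal F_{t-1}$ contain the history up to $x_{t-1}$ and any auxiliary variables drawn before $s_t$. Given $\mathcal F_{t-1}$, the state $s_t$ has law $p_{x_{t-1}}$. An *admissible policy* selects an $\mathcal F_{t-1}$-measurable rule $q_t$ and plays $a_t\sim q_t(\cdot|s_t)$. Its ECRM objective is
$$J=\mathbb E\sum_{t\ge1}\gamma^{t-1}r_{x_{t-1}}(q_t).\tag{2}$$
Let $J^*$ be the infimum over admissible policies.

For a mean-CVaR mixture, Yu and Ying approximate $\varrho(X)$ by $\min_{\ell\in\mathcal H}\mathbb E\ell(X)$, with one function $\ell$ for each threshold on a grid. They then make $\ell$ part of the action. This scheme is already exponentially large for the smooth spectral measure with $g(u)=2u-u^2$. The proofs for this section are in Appendix A.

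**Proposition 1 (Size of Augmentations).** Let $\varrho(X)=\mathbb E\max\{X,X'\}$, where $X'$ is an independent copy of $X$. Suppose that a finite family $\mathcal H$ satisfies $|\varrho(X)-\min_{\ell\in\mathcal H}\mathbb E\ell(X)|\le\epsilon$ for all $[0,1]$-valued $X$. Then $|\mathcal H|\ge e^{k/8}$ for every positive integer $k<(32\epsilon)^{-1/2}$.

### 2.3 Policies and Samplers

We work with policies $\pi=(\pi_x)_x$, $\pi_x\in\mathcal Q$, which remember the previous state and action. We write $\pi(a|x,s)$ for $\pi_x(a|s)$. The set $\Pi$ of these policies has dimension $O(|\mathcal S|^2m^2)$, whatever the risk measure and the accuracy.

A *sampler* consists of a random seed $U$ and measurable maps $\phi_{x,s}(\cdot,U):\Delta(\mathcal A_s)\to\Delta(\mathcal A_s)$. We require that $\mathbb E\,\phi_{x,s}(v,U)=v$ and that $v\mapsto\phi_{x,s}(v,U)$ be continuous in $L^1$. A sampler is model-free: it may depend on the cost table, on $\gamma$ and on $\varrho$, but not on $P$ or $\mu$.

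At each time, a fresh seed $U_t$ is drawn before $s_t$, at the point where Yu and Ying draw their threshold. The action is then drawn from $\phi_{x_{t-1},s_t}(\pi(\cdot|x_{t-1},s_t),U_t)$. The law of the trajectory is the same for all samplers, but the expected one-step risk
$$R_x(q)=\mathbb E\,r_x\big((\phi_{x,s}(q(\cdot|s),U))_{s\in\mathcal S}\big)$$
depends on the sampler. The objective (2) equals $J(\pi)=V^\pi(x_0)$, where $V^\pi$ is the fixed point of the monotone contraction
$$(\mathcal T_\pi V)(x)=R_x(\pi_x)+\gamma(P_\pi V)(x),\qquad(P_\pi V)(x)=\langle V,\pi_x\rangle_x.$$

The *ordinary* sampler $\phi_{x,s}(v,U)=v$ gives the usual stochastic policies. Other examples are the Gumbel-max trick and independent seeds for different states. The *sorted* sampler takes $U$ uniform on $(0,1]$ and plays $d^q_U(s)$, where
$$d^q_u(s)=\max\{j:y_{s,j}\ge u\},\qquad y_{s,j}=\sum_{a\ge j}q(a|s).$$
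For this sampler,
$$R_x(q)=\int_0^1r_x(d^q_u)\,du.\tag{3}$$
We use the sorted sampler unless another one is named.

Let $V^*$ be the fixed point of $(\mathcal TV)(x)=\min_{d\in\mathcal D}\{r_x(d)+\gamma\langle V,d\rangle_x\}$.

**Theorem 1 (No Loss of Optimality).** Let $\varrho$ be submodular.

(i) We have $J^*=V^*(x_0)$, and some deterministic $\pi^*\in\Pi$ satisfies $V^{\pi^*}=V^*$.

(ii) For $\pi\in\Pi$, fixing the whole seed sequence $\mathbf u$ gives a deterministic admissible policy $\pi^{\mathbf u}$, and $J(\pi)=\mathbb E_{\mathbf u}J(\pi^{\mathbf u})$.

Part (ii) shows that conditioning on the seed hides no risk. If $\pi$ is $\epsilon$-optimal, drawing the seeds in advance gives a deterministic policy that is $\epsilon$-optimal in expectation. This step needs no knowledge of $P$.

## 3 Global Convergence of Risk-Averse Policy Gradient Algorithms

We first construct the cost that takes the place of $C$ in the PG theorem. Proofs omitted from this section are in Appendix B.

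Fix $x$ and $q$. List the pairs $(s,j)$ with $2\le j\le m_s$ by decreasing $y_{s,j}$. Break ties by increasing $j$, and then by a fixed order on states. Start from the rule $d^0\equiv1$. If the $l$-th pair is $(s,j)$, obtain $d^l$ from $d^{l-1}$ by raising the action at $s$ from $j-1$ to $j$, and put $\Lambda_{s,j}=r_x(d^l)-r_x(d^{l-1})\ge0$. The *marginal cost* is
$$c^q_x(s,a)=r_x(d^0)+\frac1{p_x(s)}\sum_{j=2}^a\Lambda_{s,j},\tag{4}$$
with $0/0=0$. Computing it takes one sort and at most $|\mathcal S|m$ evaluations of $\varrho_x$.

**Lemma 1.** Let $\varrho$ be submodular. For all $x$, $q$ and $q'$,
$$R_x(q')\ge\langle c^q_x,q'\rangle_x,\quad\text{with equality if }q'=q.\tag{5}$$
In particular, $R_x$ is convex and piecewise linear. If the costs lie in $[0,1]$, then
$$\sum_sp_x(s)\big(\operatorname{osc}c^q_x(s,\cdot)\big)^2\le\sigma^2\tag{6}$$
in each of the following cases:

(a) $\varrho$ is $L$-Lipschitz and $\sigma=L$. In this case each oscillation is at most $L$.

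(b) $\varrho=\varrho_g$ with $g$ continuous, and $\sigma^2=\int_0^1g'(u)^2du$.

Define the $Q$-function and the discounted visitation distribution on contexts by
$$Q^\pi_x(s,a)=c_x^{\pi_x}(s,a)+\gamma V^\pi(s,a),\qquad\nu^\pi_x=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t(x,\cdot).$$

**Theorem 2 (Risk-Averse Policy Gradients).** Let $\varrho$ be submodular. For all $\pi,\pi'\in\Pi$ and all $x$,
$$V^\pi(x)-V^{\pi'}(x)\le\frac1{1-\gamma}\mathbb E_{x'\sim\nu_x^{\pi'}}\langle Q^\pi_{x'},\pi_{x'}-\pi'_{x'}\rangle_{x'}.\tag{7}$$
If $\theta\mapsto\pi_\theta$ is positive and continuously differentiable, then $J(\pi_\theta)$ is differentiable almost everywhere. Wherever it is differentiable,
$$\nabla_\theta J(\pi_\theta)=\frac1{1-\gamma}\mathbb E_{x\sim\nu^{\pi_\theta}_{x_0},\ s\sim p_x,\ a\sim\pi_\theta(\cdot|x,s)}\big[\nabla_\theta\log\pi_\theta(a|x,s)\,Q_x^{\pi_\theta}(s,a)\big].\tag{8}$$

### 3.1 Risk Measures That Admit Global Convergence

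Fix an MDP and a sampler. A *trap* is a closed set $\mathcal K\subset\Pi$ such that
$$\inf_\Pi J<\inf_{\mathcal K}J<\inf_{\partial\mathcal K}J,$$
where the boundary is relative to $\Pi$. A continuous descent path that starts in $\mathcal K$ below the level $\inf_{\partial\mathcal K}J$ can never leave $\mathcal K$. A trap therefore defeats gradient flow and natural gradient flow under any smooth parameterization. If $J$ is continuous, every trap contains a local minimizer that is not global.

**Theorem 3 (Characterization of Trap-Free Risk Measures).** Fix $\gamma\in(0,1)$ and a risk measure $\varrho$.

(i) If $\varrho$ is submodular, the sorted sampler has no trap in any MDP. Moreover, for positive weights $\nu(x)$, every local minimizer of $\sum_x\nu(x)V^\pi(x)$ on $\Pi$ satisfies $V^\pi=V^*$.

(ii) If $\varrho$ is averse, the ordinary sampler has a trap in some MDP.

(iii) If $\varrho$ is averse and not submodular, there is a cost table on which every sampler has a trap for some $P$ and $\mu$.

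**Corollary 1 (Coherent Measures).** Let $\varrho$ be law-invariant and coherent. Every cost table admits a sampler that has no trap for any $P$ and $\mu$ if and only if $\varrho$ is spectral. The ordinary sampler has this property on every cost table if and only if $\varrho=\mathbb E$.

**Remark 1 (Scope of the converse).** Corollary 1 rules out expectiles, mean-semideviation and entropic value-at-risk, apart from their degenerate cases. Part (iii) concerns policies specified by their action probabilities. It does not exclude methods that add decision variables for a particular measure, and it makes no claim about computational hardness.

**Proof of Theorem 3.** *Part (i).* Suppose that $V^\pi\ne V^*$. By (3), $(\mathcal T_\pi V)(x)$ is an average of the quantities minimized in $(\mathcal TV)(x)$. Hence $e=V^\pi-\mathcal TV^\pi$ is nonnegative, and it is nonzero because $V^\pi\neq V^*$.

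Let $\pi^+$ be a deterministic policy with $\mathcal T_{\pi^+}V^\pi=\mathcal TV^\pi$, and put $\pi^\lambda=(1-\lambda)\pi+\lambda\pi^+$. Convexity of $R_x$ gives $\mathcal T_{\pi^\lambda}V^\pi\le V^\pi-\lambda e$. Iterating the monotone operator $\mathcal T_{\pi^\lambda}$ yields
$$V^{\pi^\lambda}\le V^\pi-\lambda e,\qquad0\le\lambda\le1.$$
This proves the claim about local minimizers.

Now repeat the construction from $\pi^+$. No deterministic policy can recur, so the process ends at a policy with value $V^*$. Thus every $\pi$ is joined to an optimal policy by a path on which $J\le J(\pi)$. If $\mathcal K$ were a trap, we could start at some $\pi\in\mathcal K$ with $J(\pi)<\inf_{\partial\mathcal K}J$. The path would have to cross $\partial\mathcal K$, which is impossible.

*Part (iii).* We show that a violation of submodularity forces the sampler to make opposite choices at certain pairs of states. Cash invariance lets us arrange these pairs in an odd cycle.

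*Step 1: an elementary violation.* Submodularity fails for some $X,Y\in\mathbb R^n$ on a finite space with probabilities $p_1,\dots,p_n>0$. By continuity, we may take $X,Y\in(\delta\mathbb Z)^n$ for some $\delta>0$. With $Z=X\wedge Y$, the vectors $X-Z$ and $Y-Z$ have disjoint supports. Write each as a sum of steps $\delta\mathbf e_i$.

The positive number $\varrho(X\vee Y)+\varrho(Z)-\varrho(X)-\varrho(Y)$ telescopes into a double sum of mixed second differences, one for each pair of steps. One term is positive. After relabeling coordinates, some $z\in\mathbb R^n$ therefore satisfies
$$D(z):=\varrho(z+\delta\mathbf e_1+\delta\mathbf e_2)+\varrho(z)-\varrho(z+\delta\mathbf e_1)-\varrho(z+\delta\mathbf e_2)>0.$$
The function $D$ is continuous, and it is unchanged when a constant is added to all coordinates.

*Step 2: an odd cycle.* Put $b=z_2-z_1$. Choose an integer $h\ge1$ so large that $z'=z-(b/h)\mathbf e_2$ also has $D(z')>0$. Define
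$$t_{2l}=t_0+lb/h\quad(0\le l\le h),\qquad t_{2l+1}=t_{2l}+b\quad(0\le l<h).$$
The pairs $(2l,2l+1)$ and $(2l+2,2l+1)$ for $0\le l<h$, together with $(0,2h)$, are the edges of a cycle of length $2h+1$.

Each edge $(i,j)$ has $t_j-t_i\in\{b,\,b-b/h\}$. Hence a translate $z^{ij}$ of $z$ or $z'$ has first two coordinates $(t_i,t_j)$ and satisfies $D(z^{ij})>0$. Choose $t_0$ so large that all these vectors are nonnegative.

*Step 3: the cost table.* There are states $v_0,\dots,v_{2h}$, where $v_i$ has two actions with costs $t_i$ and $t_i+\delta$. All remaining states have one action:

* for each edge $(i,j)$ and each $3\le l\le n$, a background state of cost $z^{ij}_l$;
* states $o$, $\bot$ and $\top'$ of cost $0$;
* a state $\top$ of cost $M=2\delta(1-\gamma)/(\gamma^2\min\{p_1,p_2\})$.

Fix any sampler for this table. We consider only kernels of the following form, with initial state $o$. The states $\bot$ and $\top$ are absorbing, $\top'$ leads to $\top$, and the background states lead to $\bot$. The pair $(v_i,a)$ leads to $\top'$ with probability $\zeta_{i,a}$, and to $\bot$ otherwise. The law $p_o$ of the state after $o$ is supported on the $v_i$ and the background states.

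For these kernels, $V^\pi(v_i,a)=\gamma M\zeta_{i,a}/(1-\gamma)$. With $q_i=\pi(2|o,v_i)$, we obtain
$$J(\pi)/\gamma=R_o(\pi_o)+\sum_i\lambda_iq_i+\text{const},\qquad\lambda_i=\frac{\gamma^2M}{1-\gamma}\,p_o(v_i)(\zeta_{i,2}-\zeta_{i,1}).\tag{9}$$
If $p_o(v_i)\ge\min\{p_1,p_2\}$, we can give $\lambda_i$ any value in $[-2\delta,2\delta]$. Below we drop additive constants and the factor $\gamma$.

Let $\Phi_i(q)$ be the probability of action 2 at $(o,v_i)$ given the seed, when $q_i=q$. This random variable has mean $q$ and does not depend on the kernel. Suppose, for contradiction, that no kernel gives a trap.

*Step 4: the seed determines the action.* Let $p_o(v_i)=1$. For a Bernoulli variable $B_y$ with mean $y$, put $\chi(y)=\varrho(\delta B_y)-\delta y$. Since $\varrho$ is averse and monotone, $0\le\chi\le\delta$, and $\chi$ vanishes only at $0$ and $1$. Set $G(q)=\mathbb E\chi(\Phi_i(q))$, so that $G(0)=G(1)=0$.

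Suppose that $G(\bar q)>0$ for some $\bar q\in(0,1)$. Take $0<\varepsilon<G(\bar q)$ and $\lambda_i=\varepsilon-\delta$. The objective (9) becomes $G(q_i)+\varepsilon q_i$. Its minimum is $0$. Its infimum on $\{q_i\ge\bar q\}$ lies in $[\varepsilon\bar q,\varepsilon]$, and its value at $q_i=\bar q$ exceeds $\varepsilon$. So $\{q_i\ge\bar q\}$ is a trap.

It follows that $\Phi_i(q)\in\{0,1\}$ almost surely, for each $i$ and $q$.

*Step 5: some edge gives a trap.* The binary variables $\Phi_i(1/2)$ cannot differ along every edge of an odd cycle. Hence some edge $(i,j)$ has $\mathbb P(\Phi_i(1/2)=\Phi_j(1/2))>0$. Let $p_o$ assign the probabilities $p_1,p_2,p_3,\dots,p_n$ to $v_i$, $v_j$ and the background states of this edge.

For $u,u'\in\{0,1\}$, we can write
$$\varrho(z^{ij}+\delta u\mathbf e_1+\delta u'\mathbf e_2)=a_0+a_1u+a_2u'+\tfrac12D(z^{ij})\,\mathbf 1\{u=u'\}.$$
Each of $a_1,a_2$ is an average of two increments of $\varrho$ in one coordinate, so both lie in $[0,\delta]$. Put
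$$G(q,q')=\tfrac12D(z^{ij})\,\mathbb P\big(\Phi_i(q)=\Phi_j(q')\big).$$
This function is nonnegative and vanishes at $(1,0)$ and $(0,1)$. It is continuous because the sampler is continuous in $L^1$.

If $G(q,q)=0$, then $\Phi_i(q)+\Phi_j(q)=1$ almost surely. Taking means gives $q=1/2$, which our choice of edge excludes. Therefore $G_0=\min_qG(q,q)>0$.

Take $0<\varepsilon<\min\{G_0,\delta\}$, $\lambda_i=\varepsilon-a_1$ and $\lambda_j=-\varepsilon-a_2$. The objective becomes
$$G(q_i,q_j)+\varepsilon(q_i-q_j).$$
It equals $-\varepsilon$ at $(0,1)$. On $\mathcal K=\{q_i\ge q_j\}$ it is nonnegative, and it equals $\varepsilon$ at $(1,0)$. On $\partial\mathcal K$ it is at least $G_0>\varepsilon$. Thus $\mathcal K$ is a trap, a contradiction.

*Part (ii).* Keep only the states $o,v_0,\bot,\top',\top$, with $t_0=0$, $\delta=1$ and $M=2(1-\gamma)/\gamma^2$. The ordinary sampler has $\Phi_0(1/2)=1/2$, so Step 4 gives a trap. $\blacksquare$

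### 3.2 Risk-Averse NPG with Exact Policy Evaluation

For the rest of Section 3, $\varrho$ is submodular, the costs lie in $[0,1]$, and $\pi^{(0)}$ is uniform. A superscript $(k)$ refers to the policy $\pi^{(k)}$.

Formula (8) has the risk-neutral form. Under softmax parameterization, the natural gradient step is therefore the usual multiplicative update (Agarwal et al., 2021):
$$\pi^{(k+1)}(a|x,s)\propto\pi^{(k)}(a|x,s)\exp\big(-\beta Q_x^{(k)}(s,a)\big).\tag{10}$$
We apply (10) at all $(x,s)$, whether or not $J$ is differentiable at the current iterate.

**Theorem 4 (Global Convergence of Risk-Averse NPG).** Suppose that (6) holds for all $x$ and $q$. Let $B=\sigma+\frac\gamma{1-\gamma}$ and $\beta=B^{-1}\sqrt{8\log m/K}$. Then the iterates (10) satisfy, for every $x$,
$$\frac1K\sum_{k=0}^{K-1}V^{(k)}(x)-V^*(x)\le\frac B{1-\gamma}\sqrt{\frac{\log m}{2K}}.$$

The risk measure enters only through $\sigma$. We have $\sigma^2=1/\alpha$ for $\mathrm{CVaR}_\alpha$, and $\sigma^2=4/3$ for the measure in Proposition 1.

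A linear rate is available if $R_x$ is kept inside the update. Let $\mathcal E_x(q)=\langle\log q,q\rangle_x\in[-\log m,0]$. For $\tau\ge0$, define $\mathcal T^\tau_\pi$ and $V_\tau^\pi$ with $R_x+\tau\mathcal E_x$ in place of $R_x$. Let $V_\tau^*$ be the optimal regularized value. The *proximal NPG* update is
$$\pi_x^{(k+1)}=\arg\min_{q\in\mathcal Q}\Big\{R_x(q)+\tau\mathcal E_x(q)+\gamma\langle V_\tau^{(k)},q\rangle_x+\tfrac1\beta\mathrm{KL}_x(q\|\pi_x^{(k)})\Big\},\tag{11}$$
where coordinates with $p_x(s)=0$ are left unchanged.

For $\varrho=\mathbb E$, this is the entropy-regularized NPG of Cen et al. (2022), up to a change of step size. In general it is a convex program in at most $|\mathcal S|m$ variables, with values and subgradients of $R_x$ supplied by (4). We assume that it is solved exactly.

**Theorem 5 (Linear Convergence of Proximal Risk-Averse NPG).** Let $\beta>0$ and $\tau\ge0$. The iterates (11) satisfy $V_\tau^{(k+1)}\le V_\tau^{(k)}$. For every $\omega\in(\gamma,1]$ with $\omega\ge1/(1+\beta\tau)$ and every $K\ge1$,
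$$\|V_\tau^{(K)}-V_\tau^*\|_\infty\le\frac{C_1}{(\omega-\gamma)\sum_{k=1}^K\omega^{-k}}\le\frac{C_1\,\omega^K}{\omega-\gamma},\qquad C_1=\frac{1+\tau\log m}{1-\gamma}+\frac{\log m}\beta.$$

**Remark 2 (Iteration complexity for the unregularized problem).** For $\epsilon\le1$, take $\tau=\frac{(1-\gamma)\epsilon}{2\log m}$, $\beta=1/\tau$ and $\omega=\frac{1+\gamma}2$. Then $C_1\le\frac2{1-\gamma}$. Moreover, $V^\pi\le V_\tau^\pi+\epsilon/2$ for all $\pi$, and $V_\tau^*\le V^*$. Hence $J(\pi^{(K)})\le J^*+\epsilon$ once
$$K\ge\frac2{1-\gamma}\log\frac8{(1-\gamma)^2\epsilon}.$$
This bound depends on neither the size of the MDP nor the submodular measure.

### 3.3 Approximate Risk-Averse NPG with Function Approximation

We now assume a simulator that draws from $p_x$ and reports the costs at a given state. The marginal cost (4) involves all next states, so we compute it on a mini-batch. Averaging risk over mini-batches follows Dentcheva and Ruszczyński (2023). Its advantage here is that it preserves (5) exactly.

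Draw $\mathbf s=(s^1,\dots,s^n)$ independently from $p_x$. Treat the slots $1,\dots,n$ as equally likely states, where slot $i$ has the costs and action probabilities of $s^i$. Let $R_x^{\mathbf s}(q)$ and $c_x^{\mathbf s,q}(i,a)$ be the quantities (3) and (4) on this space. Define
$$R_x^n(q)=\mathbb E R_x^{\mathbf s}(q),\qquad c_x^{n,q}(s,a)=\mathbb E\,c_x^{\mathbf s,q}(I,a).$$
In the second expectation, $s$ is placed in a uniform slot $I$ and the other slots are drawn from $p_x$. Let $V_n^\pi$ and $Q_{n,x}^\pi$ be the resulting value and $Q$-functions, and put
$$A_n^\pi(x,s,a)=Q_{n,x}^\pi(s,a)-\sum_{a'}\pi(a'|x,s)Q_{n,x}^\pi(s,a').$$

Consider a policy class whose score $\psi_\theta=\nabla_\theta\log\pi_\theta$ has norm at most $G$ and is $H$-Lipschitz in $\theta$. Assume that $\pi_{\theta_0}$ is uniform. Log-linear policies with features of norm at most 1 have $G=2$ and $H=1$. Neural policies are covered when they satisfy such bounds.

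At iteration $k$, let $\xi_k$ be a sampling distribution on triples $(x,s,a)$, which may depend on $\theta_k$. Define
$$\mathcal L_k(w;\xi)=\mathbb E_\xi\big(A_n^{\pi_{\theta_k}}-w^{\mathsf T}\psi_{\theta_k}\big)^2,\qquad w_k^*\in\arg\min_{\|w\|\le W}\mathcal L_k(w;\xi_k).$$
Algorithm 1 in Appendix C approximates $w_k^*$ by a vector $w_k$ using $N$ stochastic gradient steps. It then sets $\theta_{k+1}=\theta_k-\beta w_k$.

Fix a comparator $\pi'\in\Pi$, for instance $\pi^*$, and let $\xi'(x,s,a)=\nu_{x_0}^{\pi'}(x)p_x(s)\pi'(a|x,s)$. We impose the transfer-error and conditioning assumptions used by Agarwal et al. (2021) in the risk-neutral case. For every $k$,
$$\mathbb E\,\mathcal L_k(w_k^*;\xi')\le\epsilon_{\rm bias},\qquad\mathbb E_{\xi'}[\psi_{\theta_k}\psi_{\theta_k}^{\mathsf T}]\preceq\kappa\,\mathbb E_{\xi_k}[\psi_{\theta_k}\psi_{\theta_k}^{\mathsf T}]\ \text{ almost surely}.\tag{12}$$

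**Theorem 6 (Convergence of Sample-Based Risk-Averse NPG).** Let $\varrho$ be submodular and $L$-Lipschitz, and assume (12). Put $\Gamma=2G(GW+L+\frac\gamma{1-\gamma})$ and $\beta=\sqrt{2\log m/(HW^2K)}$. The output $\widehat\pi$ of Algorithm 1 satisfies
$$\mathbb EJ(\widehat\pi)-J(\pi')\le\frac1{1-\gamma}\left(W\sqrt{\frac{2H\log m}K}+\frac L{\sqrt n}+\frac{\sqrt{\kappa W\Gamma}}{N^{1/4}}+\sqrt{\epsilon_{\rm bias}}\right).$$
The algorithm uses $KN$ draws from the distributions $\xi_k$ and, in expectation, $O(KN(n+\frac1{1-\gamma}))$ further transitions.

The number of states enters neither bound except through the assumed constants.

## 4 A Worked Example

Let $\varrho(X)$ be the expected maximum of three independent copies of $X$, so that $g(u)=1-(1-u)^3$. Take two equally likely next states, each with actions of cost 0 and 1. Let $q_1,q_2$ be the probabilities of the costly action, and let $\bar q$ be their average. As in (9), arrange that future costs contribute $-\frac45\bar q$. Up to a constant and a positive factor, the objectives are as follows.

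| Sampler | Objective |
|---|---|
| Ordinary | $1-(1-\bar q)^3-\frac45\bar q$ |
| Independent seeds | $\frac{19}{20}\bar q-\frac34q_1q_2$ |
| Sorted | $\frac38\lvert q_1-q_2\rvert+\frac15\bar q$ |

The three objectives agree on deterministic policies, and all have minimum $0$ at $(0,0)$. The first two also have a strict local minimum of value $1/5$ at $(1,1)$. With the ordinary sampler, gradient flow from the uniform policy converges to that point. The sorted objective is convex.

## 5 Conclusions

For averse one-step measures, submodularity decides whether a model-free sampler can remove all traps from ECRM policy optimization. When it holds, one shared uniform seed suffices. This extends global convergence of NPG from mean-CVaR mixtures to all spectral measures, all optimized certainty equivalents and their mixtures. For Lipschitz measures in this class, it also gives guarantees with function approximation. Two questions remain open here: the case of costs that are still random after the action is chosen, and the optimal sample complexity.

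## Appendix A. Omitted Proofs in Section 2

**Proof of Proposition 1.** For a distribution function $F$ on $[0,1]$, we have $\varrho(F)=\int_0^1(1-F^2)$. Hence
$$\varrho\Big(\frac{F+F'}2\Big)-\frac{\varrho(F)+\varrho(F')}2=\frac14\int_0^1(F-F')^2.\tag{13}$$
If the same $\ell\in\mathcal H$ attains the minimum for $F$ and $F'$, then using it for their mixture shows that (13) is at most $2\epsilon$.

For $b\in\{0,1\}^k$, let $F_b$ be uniform on the points $(i-b_i)/k$, $1\le i\le k$, counted with multiplicity. On $[\frac{i-1}k,\frac ik)$ we have $F_b=(i-1+b_i)/k$. If $b$ and $b'$ differ in at least $k/4$ places, then (13) is at least $1/(16k^2)>2\epsilon$. The two distributions thus have different minimizers.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. Greedy selection gives at least $e^{k/8}$ vectors with pairwise distances at least $k/4$. $\blacksquare$

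**Proof of Theorem 1.** We first show that $R_x(q)\le r_x(q)$. For an integer $n\ge1$, put $Y_i(s)=C(s,d^q_{i/n}(s))$ for $1\le i\le n$. Then $Y_1\ge\dots\ge Y_n$. Give $\mathcal S\times\mathbb Z_n$ the product of $p_x$ and the uniform law, and set $X_i(s,l)=Y_{i+l}(s)$, with indices modulo $n$.

Each $X_i$ has the law of $C(s,d^q_{\lceil nU\rceil/n}(s))$. This variable is at most $C(s,d_U^q(s))$, whose law is that of the cost under $q$. Hence $\varrho_x(X_i)\le r_x(q)$.

Apply the comparisons of bubble sort to $X_1,\dots,X_n$, each time replacing a pair by its pointwise maximum and minimum. Submodularity ensures that the sum of the risks never increases. The result is $Y_1,\dots,Y_n$, so
$$\frac1n\sum_{i=1}^nr_x(d^q_{i/n})\le r_x(q).$$
The left side is a Riemann sum of a step function, and it tends to $R_x(q)$.

Together with (3), this gives, for every $q$,
$$r_x(q)+\gamma\langle V^*,q\rangle_x\ge\int_0^1\big[r_x(d_u^q)+\gamma\langle V^*,d_u^q\rangle_x\big]du\ge V^*(x).$$
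Every admissible policy therefore has $\mathbb E r_{x_{t-1}}(q_t)\ge\mathbb EV^*(x_{t-1})-\gamma\mathbb EV^*(x_t)$. Summing with weights $\gamma^{t-1}$ gives $J\ge V^*(x_0)$. A deterministic $\pi^*$ that attains the minimum in $\mathcal TV^*$ has $V^{\pi^*}=V^*$. This proves (i).

For (ii), the $t$-th term of (2) is $r_x(d_{U_t}^{\pi_x})$ at $x=x_{t-1}$. The seeds are independent of the transition noise. Conditioning on all of them thus turns (2) into the objective of $\pi^{\mathbf u}$. $\blacksquare$

## Appendix B. Omitted Proofs in Section 3

**Proof of Lemma 1.** Because the actions are sorted, the map $d\mapsto C(\cdot,d(\cdot))$ preserves $\vee$ and $\wedge$. Hence $r_x$ is submodular on $\mathcal D$. The chain $(d^l)$ ends at the largest rule, so for any $d$,
$$r_x(d)-r_x(d^0)=\sum_l\big[r_x(d\wedge d^l)-r_x(d\wedge d^{l-1})\big].$$
Let $(s,j)$ be the $l$-th pair. If $d(s)<j$, the $l$-th term is zero. Otherwise, $d\wedge d^l$ and $d^{l-1}$ have join $d^l$ and meet $d\wedge d^{l-1}$, so the term is at least $\Lambda_{s,j}$. Consequently,
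$$r_x(d)\ge r_x(d^0)+\sum_s\sum_{j=2}^{d(s)}\Lambda_{s,j}=\langle c_x^q,d\rangle_x,$$
with equality when $d$ is on the chain.

Substituting $d=d_u^{q'}$ and integrating over $u$ gives the inequality in (5). Each $d_u^q$ is on the chain, since the pairs with $y_{s,j}\ge u$ form an initial segment of the list. This gives the equality. There are finitely many lists, so $R_x$ is a maximum of finitely many linear functions.

For (6), consider states with $p_x(s)>0$. The oscillation of $c_x^q(s,\cdot)$ is $p_x(s)^{-1}\sum_j\Lambda_{s,j}$. At $x_0$ it is at most $1$, and $\sigma\ge1$ in both cases. Now let $x\ne x_0$.

In case (a), $\Lambda_{s,j}\le Lp_x(s)[C(s,j)-C(s,j-1)]$. Summing over $j$ proves the claim.

In case (b), fix $z\in[0,1]$. The set $\{s:C(s,d^l(s))>z\}$ grows with $l$, and each state enters it at most once. When $s$ enters, the probability of the set moves across an interval of length $p_x(s)$. These intervals have disjoint interiors. Let $\bar g_z(s)$ be the average of $g'$ on the interval of $s$, or $0$ if $s$ does not enter along the chain.

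A continuous concave $g$ is absolutely continuous. By (1), the oscillation therefore equals $\int_0^1\bar g_z(s)\,dz$. Jensen's inequality gives $\sum_sp_x(s)\bar g_z(s)^2\le\int_0^1(g')^2$ for each $z$. A second application, in $z$, gives (6). $\blacksquare$

**Proof of Theorem 2.** The fixed-point equation for $\pi'$ gives
$$V^\pi-V^{\pi'}=(I-\gamma P_{\pi'})^{-1}(V^\pi-\mathcal T_{\pi'}V^\pi).$$
By (5), $V^\pi(x)=\langle Q_x^\pi,\pi_x\rangle_x$ and $(\mathcal T_{\pi'}V^\pi)(x)\ge\langle Q_x^\pi,\pi'_x\rangle_x$. This proves (7).

Each $R_x$ is Lipschitz, so $J(\pi_\theta)$ is locally Lipschitz and hence differentiable almost everywhere. Fix $\pi=\pi_\theta$ at a point of differentiability. Let $\underline J$ be the risk-neutral objective of the MDP with states $(x,s)$ and the fixed cost $c_x^{\pi_x}(s,a)$.

By (5), $\underline J\le J$ on $\Pi$, with equality at $\pi$. The gradients of the two objectives therefore agree at $\theta$. The risk-neutral $Q$-function of $\pi$ is $Q^\pi$, so (8) is the PG theorem of Sutton et al. (1999) applied to $\underline J$. $\blacksquare$

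**Proof of Corollary 1.** If $\varrho\ne\mathbb E$, then (F2) gives $\varrho\ge\varrho_g$ for some $g$ other than the identity. Concavity implies $g(u)>u$ on $(0,1)$, so $\varrho$ is averse by (1). Both claims now follow from (F1) and Theorem 3. If $\varrho=\mathbb E$, all samplers give the same objective, and Theorem 3(i) applies. $\blacksquare$

**Proof of Theorem 4.** Fix $(x,s)$ and suppress it from the notation. By Hoeffding's lemma, the normalizer $Z$ in (10) satisfies
$$\log Z\le-\beta\,\mathbb E_{\pi^{(k)}}Q^{(k)}+\tfrac{\beta^2}8\big(\operatorname{osc}Q^{(k)}\big)^2.$$
We also have $\mathrm{KL}(\pi^*\|\pi^{(k)})-\mathrm{KL}(\pi^*\|\pi^{(k+1)})=-\beta\,\mathbb E_{\pi^*}Q^{(k)}-\log Z$.

Since $0\le V^{(k)}\le\frac1{1-\gamma}$, inequality (6) and the triangle inequality in $L^2(p_x)$ bound the mean squared oscillation by $B^2$. Averaging over $s\sim p_x$ gives
$$\langle Q_x^{(k)},\pi_x^{(k)}-\pi_x^*\rangle_x\le\frac{\mathrm{KL}_x(\pi_x^*\|\pi_x^{(k)})-\mathrm{KL}_x(\pi_x^*\|\pi_x^{(k+1)})}\beta+\frac{\beta B^2}8.$$
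The average over $k<K$ is at most $\frac{\log m}{\beta K}+\frac{\beta B^2}8=B\sqrt{\log m/(2K)}$. Now apply (7) with $\pi'=\pi^*$, whose visitation distribution does not depend on $k$. $\blacksquare$

**Proof of Theorem 5.** Fix $x$ and restrict attention to the support of $p_x$. Suppose inductively that $\pi_x^{(k)}$ is positive. The objective $\Psi$ in (11) is then a convex piecewise linear function plus $(\tau+\frac1\beta)\mathcal E_x$. Its minimizer is unique. It is positive because the entropy has infinite slope at the boundary.

The Bregman divergence of $\mathcal E_x$ is $\mathrm{KL}_x$. First-order optimality thus gives, for every $q$,
$$\Psi(\pi_x^{(k+1)})+\big(\tau+\tfrac1\beta\big)\mathrm{KL}_x(q\|\pi_x^{(k+1)})\le\Psi(q).\tag{14}$$
Taking $q=\pi_x^{(k)}$ gives $\mathcal T^\tau_{\pi^{(k+1)}}V_\tau^{(k)}\le V_\tau^{(k)}$. Iterating the operator, we obtain
$$V_\tau^{(k+1)}\le\mathcal T^\tau_{\pi^{(k+1)}}V_\tau^{(k)}\le V_\tau^{(k)}.\tag{15}$$

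The operator $\min_\pi\mathcal T_\pi^\tau$ is a monotone contraction with fixed point $V_\tau^*$. Let $\bar\pi$ attain the minimum there. Put $e_k=V_\tau^{(k)}-V_\tau^*\ge0$ and $D_k(x)=\mathrm{KL}_x(\bar\pi_x\|\pi_x^{(k)})$. Apply (14) with $q=\bar\pi_x$, and use (15) and $\tau+\frac1\beta\ge\frac1{\omega\beta}$. This gives the vector inequality
$$e_{k+1}+\frac{D_{k+1}}{\omega\beta}\le\gamma P_{\bar\pi}e_k+\frac{D_k}\beta.$$

Multiply by $\omega^{-k}$ and sum over $k<K$. The divergences telescope. With $E=\sum_{k=1}^K\omega^{-k}e_k$, we obtain $\omega E\le\gamma P_{\bar\pi}(e_0+E)+D_0/\beta$. Since $\|e_0\|_\infty\le\frac{1+\tau\log m}{1-\gamma}$ and $D_0\le\log m$, it follows that $(\omega-\gamma)\|E\|_\infty\le C_1$. Finally, (15) gives $E\ge e_K\sum_{k=1}^K\omega^{-k}$. $\blacksquare$

**Proof of Theorem 6.** *The mini-batch problem.* Apply Lemma 1 to the slots of a batch and take expectations. This gives (5) for $R_x^n$ and $c_x^{n,q}$. The proof of (7) uses only (5). Hence, with $J_n(\pi)=V_n^\pi(x_0)$ and $A_k=A_n^{\pi_{\theta_k}}$,
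$$(1-\gamma)\big(J_n(\pi_{\theta_k})-J_n(\pi')\big)\le-\mathbb E_{\xi'}A_k.\tag{16}$$

Fix a seed $u$. Let $F$ be the distribution function of $C(s,d_u^q(s))$, and let $\widehat F$ be its empirical version on the batch. Coupling by quantiles shows that their risks differ by at most $L\int_0^1|\widehat F-F|$. Each $\widehat F(z)$ is unbiased with variance at most $1/(4n)$. Therefore $|R_x^n-R_x|\le L/(2\sqrt n)$, and for every $\pi$,
$$|J_n(\pi)-J(\pi)|\le\frac L{2(1-\gamma)\sqrt n}.\tag{17}$$

*The policy updates.* Write $\psi_k=\psi_{\theta_k}$. Smoothness and $\|w_k\|\le W$ give
$$\log\pi_{\theta_{k+1}}-\log\pi_{\theta_k}\ge-\beta w_k^{\mathsf T}\psi_k-\tfrac12H\beta^2W^2.$$
Take expectations under $\xi'$ and sum over $k$. Since $\log\pi_{\theta_K}-\log\pi_{\theta_0}\le\log m$,
$$-\frac1K\sum_{k<K}\mathbb E_{\xi'}[w_k^{\mathsf T}\psi_k]\le\frac{\log m}{\beta K}+\frac{H\beta W^2}2=W\sqrt{\frac{2H\log m}K}.\tag{18}$$

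*The regression error.* The estimate $\widehat A$ in Algorithm 1 has conditional mean $A_k(x,s,a)$. By Lemma 1(a), $|\widehat A|\le L+\frac\gamma{1-\gamma}$. The stochastic gradients of $\mathcal L_k(\cdot;\xi_k)$ are therefore unbiased and have norm at most $\Gamma$.

For a convex objective on a ball of radius $W$ with such gradients, averaged projected stochastic gradient descent from $0$ with step $W/(\Gamma\sqrt N)$ has expected excess loss at most $W\Gamma/\sqrt N$ (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8 and Section 14.4.1). Optimality of $w_k^*$ on the ball gives
$$\mathbb E_{\xi_k}\big((w_k-w_k^*)^{\mathsf T}\psi_k\big)^2\le\mathcal L_k(w_k;\xi_k)-\mathcal L_k(w_k^*;\xi_k).$$
Add and subtract $(w_k^*)^{\mathsf T}\psi_k$, and use (12) and Jensen's inequality. We obtain
$$\mathbb E\,\mathbb E_{\xi'}[w_k^{\mathsf T}\psi_k-A_k]\le\sqrt{\epsilon_{\rm bias}}+\sqrt{\kappa W\Gamma}\,N^{-1/4}.\tag{19}$$

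Average (16) over $k$ and insert (18) and (19). Applying (17) to both policies completes the proof. $\blacksquare$

## Appendix C. Detailed Algorithm

**Algorithm 1: Sample-Based Risk-Averse NPG with the Sorted Sampler**

For $k=0,\dots,K-1$:

1. Set $\pi=\pi_{\theta_k}$ and $w^1=0$.
2. For $i=1,\dots,N$:
   * Draw $(x,s,a)\sim\xi_k$ and $a'\sim\pi(\cdot|x,s)$.
   * Place $s$ in a uniform slot $I$ of a batch $\mathbf s$, and draw the other $n-1$ slots from $p_x$. Compute $\widehat c=c_x^{\mathbf s,\pi_x}(I,\cdot)$.
   * From context $(s,a)$, follow $\pi$ for $j\ge0$ steps, where $j$ is drawn with probability $(1-\gamma)\gamma^j$. At the context $x'$ reached, draw a fresh batch $\mathbf s'$ and set $\widehat V(a)=R_{x'}^{\mathbf s'}(\pi_{x'})/(1-\gamma)$. Obtain $\widehat V(a')$ in the same way from $(s,a')$.
   * Set $\widehat A=\widehat c(a)-\widehat c(a')+\gamma(\widehat V(a)-\widehat V(a'))$ and $\psi=\psi_{\theta_k}(x,s,a)$.
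   * Let $w^{i+1}$ be the projection of $w^i-\frac{2W}{\Gamma\sqrt N}(\psi^{\mathsf T}w^i-\widehat A)\psi$ onto $\{\|w\|\le W\}$.
3. Set $w_k=\frac1N\sum_{i=1}^Nw^i$ and $\theta_{k+1}=\theta_k-\beta w_k$.

Return $\widehat\pi=\pi_{\theta_k}$ for a uniformly random $k<K$, executed with the sorted sampler.
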